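# Backward uniqueness for parabolic equations with a unilateral Dirichlet constraint

Claude

*Autonomous unpublished manuscript*

ABSTRACT: Let $u$ solve a second order parabolic equation in a bounded smooth domain, with smooth principal coefficients and bounded measurable lower order coefficients. It is shown that *if the Dirichlet data of $u$ are nonnegative and $u$ vanishes at the final time, then $u$ vanishes identically.* No sign is assumed in the interior, the data may be measures, and the result holds for systems with diagonal principal part. In particular, for the heat equation in such a domain, nonnegative boundary controls cannot steer any nonzero state to zero in any finite time.

## 1 INTRODUCTION

This paper concerns the feasibility of exact control problems in which the control is allowed only one sign. Characterizations of constrained optimal controls take feasibility as a hypothesis. For parabolic Dirichlet control we show that it fails at the most familiar target, for every nonzero initial state and every horizon.

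The model is the problem studied by Seidman [17]. Let $\Omega\subset\mathbb R^m$ be bounded, open and connected, with $C^\infty$ boundary. Given $T>0$ and $\omega_0,\omega_T\in L^2(\Omega)$, consider

$$
u_t=\Delta u\ \text{ on }\mathcal Q:=(0,T)\times\Omega,\qquad u=\varphi\ \text{ on }\Sigma:=(0,T)\times\partial\Omega,\qquad u(0)=\omega_0. \tag{1.1}
$$

Let $\mathcal S$ be the set of $\varphi\in L^2(\Sigma)$ giving $u(T)=\omega_T$, and let $\mathcal C$ be the cone $\{\varphi\ge0\}$. In [17] the element of least norm in $\mathcal S\cap\mathcal C$ is studied on the assumption that there is one. A footnote there recalls that $\mathcal S\neq\emptyset$ whenever $\omega_T=0$, but leaves open when $\mathcal S$ meets $\mathcal C$. For $\omega_T=0$ and $\omega_0\ge0$ the maximum principle decides the matter. It does not tell us whether a *cold* body can be brought exactly to zero by heating its boundary.

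This can also be read as a question about backward uniqueness. Let $A(t)=-\operatorname{div}(a(t,x)\nabla)$, where the real symmetric matrix $a$ is $C^\infty$ and positive definite on $\overline{\mathcal Q}$, and suppose that

$$
|u_t+A(t)u|\le M(|u|+|\nabla u|)\ \text{ on }\mathcal Q,\qquad u(T)=0. \tag{1.2}
$$

If $u=0$ on $\Sigma$, it is classical that $u\equiv0$. With no boundary condition this is false, by null controllability. Our principal result is that half of the Dirichlet condition suffices:

$$
(1.2)\ \text{ and }\ u\ge0\text{ on }\Sigma\quad\Longrightarrow\quad u\equiv0. \tag{1.3}
$$

Theorem 4.2 proves this for integrable solutions with measures as boundary data. It also covers systems with diagonal principal part, which in general have no maximum principle. It follows, for instance, that two distinct smooth solutions of a scalar nonlinear parabolic equation on $\overline{\mathcal Q}$ cannot agree at time $T$ if their boundary values are ordered. For (1.1) with $\omega_0\ne0$, the states reachable at time $T$ with $\varphi\ge0$ stay a positive distance from zero.

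The classical theorem goes back to Lions and Malgrange [13] and Lees and Protter [11]. The boundary condition can be dropped altogether in certain unbounded domains [4], [12], but not in bounded ones [5], [10]. Lohéac, Trélat and Zuazua [15] and Pighin and Zuazua [16] showed that nonnegative controls need a positive waiting time. For dissipative equations they showed that this time is finite when the target has strictly positive boundary values. See [6], [14] for further one-dimensional results. By (1.3), the waiting time for the target zero is always infinite. We know of no earlier proof of (1.3) in a general domain, even for the heat equation.

The use of the Laplace transform and resolvent bounds below follows Agmon and Nirenberg [1]. The new ingredient is a lower bound for the spectrum of a nonnegative boundary measure, which loses no power of the frequency.

## 2 EXAMPLE

Let $\nu$ be the *inward* unit normal. Let $e_k$ be real orthonormal Dirichlet eigenfunctions of $-\Delta$, with eigenvalues $\lambda_k$. Green's formula for (1.1) gives

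$$
e^{\lambda_kT}\langle u(T),e_k\rangle=\langle\omega_0,e_k\rangle+\int_\Sigma e^{\lambda_kt}\varphi\,\partial_\nu e_k. \tag{2.1}
$$

In a ball this already settles the question. We claim no novelty for this case.

**Theorem 2.1** *Let $\Omega$ be a ball. If $\varphi\in\mathcal C$ gives $u(T)=0$ in (1.1), then $\varphi=0$ and $\omega_0=0$.*

PROOF: For radial $e_k$ the function $\partial_\nu e_k$ is constant, of modulus $c\sqrt{\lambda_k}$ by Rellich's identity. So (2.1) gives

$$
\int_\Sigma\varphi\le\int_\Sigma e^{\lambda_kt}\varphi\le C\lambda_k^{-1/2}\|\omega_0\|\to0 .
$$

Hence $\varphi=0$, and then (2.1) for all $k$ gives $\omega_0=0$. □

A general domain provides no such supply of eigenfunctions with one-signed flux. Moreover, lower order terms add to (2.1) an error involving $u$ itself. Section 3 replaces the single eigenfunction by a cluster of bounded width, and Section 4 controls the error.

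## 3 SPECTRAL ANALYSIS

Extend $a$ to all real $t$, keeping it uniformly elliptic with bounded derivatives. Constants $C,c>0$ depend only on $\Omega,a,T$ unless otherwise indicated. Put

$$
d(x)=\operatorname{dist}(x,\partial\Omega),\qquad \alpha=\nu\cdot a\nu,\qquad \Gamma_\theta(x)=\theta^{-m/2}e^{-c|x|^2/\theta},
$$

where $c$ may decrease from line to line. For $0<\theta=t-\tau\le T+1$, the Dirichlet Green function $G(t,x;\tau,y)$ of $\partial_t+A(t)$ satisfies

$$
|\nabla_x^i\nabla_y^jG|\le C\theta^{-(i+j)/2}\,\Gamma_\theta(x-y)\qquad(i,j\le2). \tag{3.1}
$$

For $j=0$ this is [9, Ch. IV, Theorem 16.3]. The adjoint problem gives $i=0$, and composition at the midpoint of $(\tau,t)$ gives the rest. Since $G$ vanishes for $y\in\partial\Omega$, also

$$
|\nabla_x^iG|\le C\theta^{-i/2}\min\{1,d(y)/\sqrt\theta\}\,\Gamma_\theta(x-y). \tag{3.2}
$$

Fix $t_0\in[0,T]$ and write $A=A(t_0)$, with Dirichlet conditions. From now on $e_k$ and $\lambda_k=\mu_k^2$ refer to $A$. The kernel of $e^{-\theta A}$ also satisfies (3.1) and (3.2). Each estimate below involves finitely many derivatives of $a$, and is uniform in $t_0$.

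For $0<h\le1$, tile $\mathbb R^m$ by half-open cubes $q$ of side $h$. For a finite complex measure $\phi$ and a smooth function $b$ on $\partial\Omega$, set

$$
\phi_k=\int\partial_\nu e_k\,d\phi,\qquad \|\phi\|_h^2=h^{1-m}\sum_q|\phi|(q)^2,\qquad |b|_h=\sum_{i=0}^mh^i\|b\|_{H^i(\partial\Omega)} .
$$

Thus $\|\phi\|_h$ is essentially the $L^2$ norm of $|\phi|$ averaged at scale $h$. (If $m=1$, the boundary is finite and all tangential derivatives are zero.)

For $h\le H\le1$, the part of $\partial\Omega$ in a cube of side $H$ meets at most $C(H/h)^{m-1}$ cubes of side $h$. Hence

$$
c\|\phi\|_H\le\|\phi\|_h\le C(H/h)^{(m-1)/2}\|\phi\|_H. \tag{3.3}
$$

The Sobolev inequality on patches of size $h$, followed by Cauchy–Schwarz, gives

$$
\int|b|\,d|\phi|\le C\|\phi\|_h\,|b|_h. \tag{3.4}
$$

The first estimate is a version for measures of the bounds in [8] and [2], and is proved by the same Rellich argument.

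**Theorem 3.1** *For each $\delta>0$ there is $C_\delta$ such that, for all finite complex $\phi$, all $0<h\le1$ and all integers $j\ge1$,*

$$
\sum_{j-1\le\mu_k<j}e^{-\delta h^2\lambda_k}|\phi_k|^2\le C_\delta\,h^{-2}\|\phi\|_h^2 .
$$

PROOF: Let $w$ be a real unit vector in the span of the $e_k$ with $j-1\le\mu_k<j$. By elliptic regularity,

$$
w|_{\partial\Omega}=0,\qquad\|w\|_{H^i}\le C_ij^i,\qquad\|(A-j^2)w\|_{H^i}\le C_ij^{i+1}\qquad(i\ge0). \tag{3.5}
$$

Multiply $(A-j^2)w$ by $Zw$, where the smooth vector field $Z$ extends $\nu$, and integrate by parts. For any $w$ satisfying (3.5) this gives

$$
\int_{\partial\Omega}\alpha(\partial_\nu w)^2\le C\big(\|(A-j^2)w\|\,\|\nabla w\|+\|\nabla w\|^2+j^2\|w\|^2\big)\le Cj^2 .
$$

If $V$ is a smooth vector field tangent to $\partial\Omega$, then $j^{-1}Vw$ again satisfies (3.5), since $[A,V]$ has order two. On the boundary, $\partial_\nu Vw-V\partial_\nu w$ is a smooth multiple of $\partial_\nu w$. By induction, $|\partial_\nu w|_{1/j}\le Cj$.

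Duality, (3.4) and (3.3) now give

$$
\sum_{j-1\le\mu_k<j}|\phi_k|^2\le Cj^2\|\phi\|_{1/j}^2\le Ch^{-2}(1+jh)^{m+1}\|\phi\|_h^2 .
$$

The exponential factor absorbs $(1+jh)^{m+1}$. □

For nonnegative measures the inequality can be reversed. Steps 2 and 3 of the proof are related to the completeness theorem of [7].

**Theorem 3.2** *There are $J,\mu_*,c>0$ such that, for every finite measure $\phi\ge0$ and every $\mu\ge\mu_*$,*

$$
\sum_{|\mu_k-\mu|\le J}\phi_k^2\ \ge\ c\,\mu^2\|\phi\|_{1/\mu}^2 .
$$

PROOF: Put $h=1/\mu$ and assume $\phi\ne0$. Use boundary normal coordinates $(y,r)\in\partial\Omega\times[0,r_0]$ for the metric $a^{-1}$. In these coordinates

$$
A=-\partial_r^2+D_r+(\text{an operator of first order}).
$$

Here $D_0\ge0$ is the Laplacian of the induced metric on $\partial\Omega$. The $D_r\ge0$ form a smooth family of second order operators in divergence form, symmetric for the volume of that metric. Take $r_0$ so small that $D_r\le2D_0$.

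Put $\phi'=\alpha^{-1/2}\phi$. Then $\int\partial_\nu w\,d\phi=\int\partial_rw\,d\phi'$ whenever $w$ vanishes on $\partial\Omega$.

*Step 1: a nonnegative measure has low frequencies.* Let $H=Rh\le1$, with $R$ large. For the cubes $q$ of side $H$, let $\zeta_q\ge1_q$ be rescaled translates of one nonnegative bump function. On $\partial\Omega$ set

$$
b_0=\|\phi'\|_H^{-1}H^{1-m}\sum_q\phi'(q)\zeta_q .
$$

Then $\|b_0\|_{H^i}\le C_iH^{-i}$. Since $\phi'\ge0$,

$$
\int b_0\,d\phi'\ge\|\phi'\|_H\ge cR^{-(m-1)/2}\|\phi\|_h .
$$

Let $b$ be the projection of $b_0$ on the spectral subspace $\{D_0\le\mu^2/16\}$. Then $|b-b_0|_h\le Ch^m\|b_0\|_{H^m}\le CR^{-m}$. By (3.4) we can therefore fix $R$, and put $\mu_*=R$, so that

$$
\|b\|\le C,\qquad\int b\,d\phi'\ge c\|\phi\|_h. \tag{3.6}
$$

*Step 2: an approximate eigenfunction with flux $\mu b$.* Let $\Pi$ be the projection on $\{D_0\le\mu^2/8\}$. In its finite dimensional range, solve

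$$
W''+(\mu^2-\Pi D_r)W=0,\qquad W(0)=0,\quad W'(0)=\mu b .
$$

The energy $\|W'\|^2+\mu^2\|W\|^2-\langle D_rW,W\rangle$ is comparable to $\|W'\|^2+\mu^2\|W\|^2$, and its derivative is $O(\mu^2\|W\|^2)$. Hence $\|W^{(i)}(r)\|\le C\mu^i$ for $i\le2$.

Let $\chi=\chi_0(h^2D_0)$, where the real function $\chi_0\in C_c^\infty(-\frac18,\frac18)$ equals $1$ on $[0,\frac1{16}]$. This is a semiclassical pseudodifferential operator of order $-\infty$ [18, §14.3], so $\|[D_r,\chi]\|_{L^2\to L^2}\le C\mu$. Since $\chi\Pi=\chi$,

$$
(-\partial_r^2+D_r-\mu^2)\chi W=[D_r,\chi]W .
$$

Put $w=\kappa(r)\chi W(r)$, with $\kappa$ smooth, equal to $1$ near $0$ and to $0$ near $r_0$. Then $w=0$ and $\partial_rw=\mu b$ on $\partial\Omega$, and

$$
\|w\|\le C,\qquad\|(A-\mu^2)w\|\le C\mu,\qquad\sup_r|Aw(\cdot,r)|_h\le C\mu^2. \tag{3.7}
$$

The last bound holds because each tangential derivative costs at most $C\mu$ on the range of $\Pi$.

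*Step 3: spectral localization.* For $0<\delta\le1$ we have, in $C^1(\overline\Omega)$,

$$
w=e^{-\delta h^2A}w+\int_0^{\delta h^2}e^{-sA}Aw\,ds .
$$

For $x=(y',r)$ and $y\in\partial\Omega$,

$$
\Gamma_s(x-y)\le C\big(s^{-1/2}e^{-cr^2/s}\big)\big(s^{(1-m)/2}e^{-c|y-y'|^2/s}\big).
$$

When $s\le h^2$, integrating the last factor against $d\phi(y)$ gives a density on $\partial\Omega$ whose norm $\|\cdot\|_h$ is at most $C\|\phi\|_h$. Apply (3.1), and then (3.4) and (3.7) at each level $r$. The result is

$$
\int|\partial_\nu e^{-sA}Aw|\,d\phi\le Cs^{-1/2}\mu^2\|\phi\|_h .
$$

The integral of this over $(0,\delta h^2)$ is at most $C\sqrt\delta\,\mu\|\phi\|_h$. On the other hand, (3.6) gives $\int\partial_\nu w\,d\phi\ge c\mu\|\phi\|_h$. So, for a fixed small $\delta$,

$$
c\mu\|\phi\|_h\le\sum_ke^{-\delta h^2\lambda_k}\phi_k\langle w,e_k\rangle .
$$

By (3.7), $\sum_k(1+(\mu_k-\mu)^2)\langle w,e_k\rangle^2\le C$. Hence

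$$
c\mu^2\|\phi\|_h^2\le\sum_k\frac{e^{-2\delta h^2\lambda_k}\phi_k^2}{1+(\mu_k-\mu)^2}.
$$

By Theorem 3.1, the terms with $|\mu_k-\mu|>J$ contribute at most $CJ^{-1}\mu^2\|\phi\|_h^2$. It remains to take $J$ large. □

## 4 PARABOLIC ANALYSIS

Let $u$ and $dF$ belong to $L^1(\mathcal Q)$, where $d$ is the boundary distance. Let $\varphi$ be a finite measure on $(0,T]\times\partial\Omega$. We call $u$ a *null solution* with source $F$ and boundary data $\varphi$ if

$$
\int_{\mathcal Q}u\,(-w_t+A(t)w)=\int_{\mathcal Q}Fw+\int\alpha\,\partial_\nu w\,d\varphi \tag{4.1}
$$

for all $w\in C^\infty(\overline{\mathcal Q})$ vanishing on $\Sigma$ and near $t=0$. This is the transposition form of $u_t+A(t)u=F$, $u|_\Sigma=\varphi$, $u(T)=0$.

Let $\zeta(t)\ge0$ be smooth and vanish near $0$. Replace $u,F,\varphi$ by $\zeta u$, $\zeta F+\zeta'u$, $\alpha\zeta\varphi$, and extend these by zero. They are then supported in $0\le t\le T$, and

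$$
\iint u\,(-w_t+A(t)w)=\iint Fw+\int\partial_\nu w\,d\varphi \tag{4.2}
$$

for *every* smooth $w$ on $\mathbb R\times\overline\Omega$ that vanishes on the lateral boundary. Taking for $w$ the backward solution with a source in $C_c^\infty(\mathcal Q)$, we obtain, almost everywhere for $t<T$,

$$
u(t,x)=\iint_{\tau<t}G\,F\,dy\,d\tau+\int_{\tau<t}\partial_{\nu(y)}G\,d\varphi. \tag{4.3}
$$

By (3.2) and $d(x)\le d(y)+|x-y|$, we have $d(x)|\nabla_xG|\le Cd(y)\theta^{-1/2}\Gamma_\theta$. So (4.3) shows that $d\,|\nabla u|$ is integrable. In particular, every null solution has a locally integrable gradient.

Tile space-time by half-open boxes $B=I\times q$, with $|I|=h^2$ and $q$ of side $h$. For a finite measure or integrable function $g$, put

$$
[g]^2=h^{-m-2}\sum_B|g|(B)^2 .
$$

If $k$ is a measure of total mass $\|k\|$, then

$$
[g]\le\|g\|_{L^2},\qquad[k*g]\le C\|k\|\,[g],\qquad\big\|\big(h^{-2}1_{[0,h^2]}(t)\Gamma_{h^2}(x)\big)*g\big\|_{L^2}\le C[g]. \tag{4.4}
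$$

The first is Cauchy–Schwarz. The second holds because translations change $[\cdot]$ by a bounded factor. The third is Young's inequality on the lattice of boxes.

Set $\rho=\min\{1,d/h\}$, $L=\log(1/h)$ and $E_z(t)=e^{z(t-t_0)}$. Let $\Phi(z)$ be the measure on $\partial\Omega$ obtained by integrating $E_z\varphi$ in time. For real $\lambda$ define

$$
X(\lambda)=\big[E_\lambda(h^{-1}|u|+\rho|\nabla u|)\big],\qquad Y(\lambda)=[E_\lambda\rho F],
$$

$$
p(\lambda)=h^{-3/2}\|\Phi(\lambda)\|_h,\qquad N=X+\sqrt L\,p .
$$

When $\varphi\ge0$, both $X^2$ and $p^2$ are Laplace transforms of nonnegative measures. Hence $X$, $p$ and $N$ are log-convex.

**Theorem 4.1** *There are constants $C_1,C_2$ with the following property. Let $u,F,\varphi$ satisfy (4.2) with $\varphi\ge0$. Suppose that*

$$
t_0\in[0,T],\qquad h^{-2}\le\lambda_0\le2h^{-2},\qquad C_1h^{-1}\le\gamma\le h^{-2}/8 .
$$

*Then*

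$$
N(\lambda_0)\le C_2\frac{\sqrt L}{h\gamma}\,\Theta,\qquad\text{where}\quad\Theta:=\sup_{|\lambda-\lambda_0|\le4\gamma}\big(N(\lambda)+Y(\lambda)\big).
$$

PROOF: We take $C_1$ large, which makes $h$ small and $L\ge1$. Every $\lambda$ in the supremum is comparable to $h^{-2}$.

*Step 1: reduction to a smoothed state.* Let $S(t)$ have kernel $G(t,x;t-h^2,y)$. By (4.3),

$$
u(t)=S(t)u(t-h^2)+u^\flat(t),
$$

where $u^\flat$ is the part of (4.3) with $\theta=t-\tau\le h^2$. For such $\theta$, the bound (3.2) and the inequality $\rho(x)\le\rho(y)(1+|x-y|/d(y))$ give

$$
h^{-1}|G|+\rho(x)|\nabla_xG|\le C\rho(y)\,\theta^{-1/2}\Gamma_\theta(x-y).
$$

Dividing by $d(y)$ and letting $y$ tend to the boundary bounds the boundary kernel as well. Thus

$$
h^{-1}|u^\flat|+\rho|\nabla u^\flat|\le k*(\rho|F|+h^{-1}\varphi),
$$

where $k$ is supported in $0\le t\le h^2$ and $\|k\|\le Ch$. The weight $E_{\lambda_0}$ changes by a bounded factor over a time $h^2$. Also $[E_\lambda\varphi]\le p(\lambda)$, by summing over the boxes above each cube. So $u^\flat$ contributes at most $C(hY(\lambda_0)+p(\lambda_0))$ to $X(\lambda_0)$.

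Put $v=e^{-\delta h^2A}u$, with $0<\delta\le1$. The kernels of $S(t)$ and $h\nabla S(t)$ are bounded by $C\Gamma_{h^2}$. The kernel of $S(t)(1-e^{-\delta h^2A})$ is

$$
\int_0^{\delta h^2}e^{-sA}A\,G(t,x;t-h^2,\cdot)\,ds .
$$

By (3.1), this and $h$ times its $x$-gradient are bounded by $C\delta\Gamma_{h^2}$. So $u-v$ contributes at most $C\delta X(\lambda_0)$. Fix $\delta$ so that $C\delta\le\frac12$. Then

$$
X(\lambda_0)\le C\big(h^{-1}\|E_{\lambda_0}v\|_{L^2}+h\Theta+p(\lambda_0)\big). \tag{4.5}
$$

*Step 2: the transformed equation.* Taking $w=E_ze_k$ in (4.2) gives an identity of entire functions,

$$
(\lambda_k-z)U_k(z)=\Phi_k(z)+R_k(z), \tag{4.6}
$$

where $\Phi_k(z)=\int\partial_\nu e_k\,d\Phi(z)$ and

$$
U_k(z)=\iint E_z\,ue_k,\qquad R_k(z)=\iint E_z\big(Fe_k+u\,(A-A(t))e_k\big).
$$

We claim that, for $|\lambda-\lambda_0|\le3\gamma$ and every real $\sigma_0$,

$$
\int_{|\sigma-\sigma_0|\le h^{-2}}\sum_ke^{-2\delta h^2\lambda_k}|R_k(\lambda+i\sigma)|^2\,d\sigma\le C\Theta^2. \tag{4.7}
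$$

To see this, let $G_0$ be the kernel of $e^{-\delta h^2A}$. Then $\sum_ke^{-\delta h^2\lambda_k}R_k(z)e_k=\int E_z\,r\,dt$, where

$$
r(t,x)=\int_\Omega\big(F(t,y)\,G_0(x,y)+u(t,y)\,(A-A(t))_yG_0(x,y)\big)\,dy .
$$

By (3.1) and (3.2), $|E_\lambda r|\le C\,\Gamma_{h^2}*_xg$, with

$$
g=E_\lambda\big(\rho|F|+h^{-2}|t-t_0||u|\big).
$$

Since $\gamma|t-t_0|E_\lambda\le E_{\lambda+\gamma}+E_{\lambda-\gamma}$ and $h\gamma\ge1$, we have $[g]\le3\Theta$. Convolve $E_\lambda r$ in time with $h^{-2}e^{-i\sigma_0t}1_{[0,h^2]}$. The transform of this kernel has modulus at least $c$ for $|\sigma-\sigma_0|\le h^{-2}$. Plancherel's theorem and (4.4) then give (4.7).

*Step 3: the boundary data.* Let $|\lambda-\lambda_0|\le\gamma$, and put $\mathcal W(\lambda)=\{k:|\mu_k-\sqrt\lambda|\le J\}$. Since $\Phi(\lambda)\ge0$, Theorem 3.2 and (3.3) give

$$
c\,h\,p(\lambda)^2\le\sum_{k\in\mathcal W(\lambda)}\Phi_k(\lambda)^2 .
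$$

For $k\in\mathcal W(\lambda)$ we have $|\lambda_k-\lambda|\le C/h\le\gamma/2$. Positivity also gives

$$
|\Phi(z)|\le\Phi(\operatorname{Re}z). \tag{4.8}
$$

Cauchy's formula on the circle $|z-\lambda|=\gamma$, with (4.8) and Theorem 3.1, therefore yields

$$
\sum_{k\in\mathcal W(\lambda)}|\Phi_k(\lambda)-\Phi_k(\lambda_k)|^2\le C(h\gamma)^{-2}\,h\,\Theta^2 .
$$

By (4.6), $\Phi_k(\lambda_k)=-R_k(\lambda_k)$.

Let $\bar p^{\,2}$ be the mean of $p^2$ over $|\lambda-\lambda_0|\le\gamma$. A given $k$ belongs to $\mathcal W(\lambda)$ only for $\lambda$ in an interval of length $C/h$. Averaging the preceding estimates thus gives

$$
\bar p^{\,2}\le\frac C{h^2\gamma}\sum_{|\lambda_k-\lambda_0|\le2\gamma}|R_k(\lambda_k)|^2+\frac{C\Theta^2}{(h\gamma)^2}.
$$

Bound $|R_k(\lambda_k)|^2$ by its mean over the disc of radius $\gamma$ about $\lambda_k$. All these discs lie in the rectangle $|\lambda-\lambda_0|\le3\gamma$, $|\sigma|\le\gamma$. By (4.7), the sum is at most $C\Theta^2/\gamma$. Since $p^2$ is convex, we conclude that

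$$
p(\lambda_0)\le\bar p\le C\Theta/(h\gamma). \tag{4.9}
$$

*Step 4: the state.* For $U$ entire and $z_0,z_1\in\mathbb C$,

$$
|U(z_0)|^2\le\frac C{\gamma^2}\iint_{|z-z_0|<\gamma}\frac{|z-z_1|^2|U(z)|^2}{|z-z_1|^2+\gamma^2}\,d\lambda\,d\sigma\qquad(z=\lambda+i\sigma).
$$

This follows from the mean value inequality on those circles about $z_0$ whose radius lies in $(\gamma/4,\gamma)$ and differs from $|z_1-z_0|$ by at least $\gamma/8$. Apply it to $U_k$ with $z_1=\lambda_k$, and integrate over the line $\operatorname{Re}z_0=\lambda_0$. By Plancherel's theorem and (4.6),

$$
\|E_{\lambda_0}v\|_{L^2}^2\le\frac C\gamma\int_{|\lambda-\lambda_0|\le\gamma}\int_{\mathbb R}\sum_ke^{-2\delta h^2\lambda_k}\frac{|\Phi_k(z)|^2+|R_k(z)|^2}{(\lambda_k-\lambda)^2+\sigma^2+\gamma^2}\,d\sigma\,d\lambda .
$$

Splitting the $\sigma$-axis into intervals of length $h^{-2}$ and using (4.7), we see that the $R_k$ contribute at most $C\Theta^2/\gamma^2$.

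Group the $\Phi_k$ as in Theorem 3.1. By (4.8) and $\gamma\ge1/h$, their part of the integrand is at most

$$
Ch\,p(\lambda)^2\sum_{j\ge1}\frac{e^{-\delta h^2(j-1)^2}}{h^{-2}(j-\sqrt\lambda)^2+\sigma^2+\gamma^2}\le Ch\,p(\lambda)^2\min\Big\{\frac h{|\sigma|+\gamma},\ \frac1{h\sigma^2}\Big\}.
$$

The integral of this in $\sigma$ is at most $Ch^2L\,p(\lambda)^2$. Hence

$$
h^{-2}\|E_{\lambda_0}v\|_{L^2}^2\le CL\,\bar p^{\,2}+C\Theta^2/(h\gamma)^2 .
$$

Combining this with (4.5), (4.9) and $h\le1/(h\gamma)$ proves the theorem. □

To use Theorem 4.1 we need a range of $\lambda$, of length much larger than $\sqrt{\lambda\log\lambda}$, on which $N$ is nearly exponential. Such ranges exist because $\int^\infty d\lambda/(\lambda\log\lambda)$ diverges. The same divergence underlies the Osgood condition in [3].

**Theorem 4.2** *Let $A_1(t),\dots,A_\ell(t)$ be operators of the form described in Section 1. For each $i$, let $u_i$ be a real null solution for $A_i$, with source $F_i$ and boundary data $\varphi_i\ge0$. Suppose that, for some constant $M$,*

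$$
|F_i|\le M\sum_{l=1}^\ell(|u_l|+|\nabla u_l|)\qquad\text{a.e. on }\mathcal Q .
$$

*Then all the $u_i$ and all the $\varphi_i$ vanish.*

PROOF: Suppose not. Choose $0<\varepsilon<\varepsilon'<T$ so that they do not all vanish for $t>\varepsilon'$. Make the replacement leading to (4.2), with $\zeta=1$ for $t\ge\varepsilon$. The bound on $F_i$ persists, apart from an added integrable term supported in $t\le\varepsilon$. Constants denoted by $C$ or $c$ may now depend on the solution.

Let $\pi$ be the time marginal of $\sum_i(|u_i|+d|\nabla u_i|+\varphi_i)$, and put $\psi(\lambda)=\log\int e^{\lambda t}d\pi$. Let $N=\sum_iN_i$, and define $\psi_h$ by

$$
N(\lambda)=e^{\psi_h(\lambda)-\lambda t_0}.
$$

Then $\psi_h$ does not depend on $t_0$. Both $\psi$ and $\psi_h$ are smooth and convex, with derivatives in $[0,T]$.

Only $O(h^{-m-2})$ boxes meet $\overline{\mathcal Q}$, and $cd\le\rho\le d/h$. So, for small $h$ and all $\lambda$,

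$$
|\psi_h(\lambda)-\psi(\lambda)|\le CL. \tag{4.10}
$$

In particular $N(\lambda)\ge ch^Ce^{\lambda(\varepsilon'-t_0)}$ for $\lambda\geq 0$. The added source contributes at most $h^{-C}e^{\lambda(\varepsilon-t_0)}$ to $Y_i(\lambda)$. Hence, for small $h$,

$$
Y_i(\lambda)\le(M+1)N(\lambda)\qquad(\lambda\ge h^{-2}). \tag{4.11}
$$

Take $h^{-2}=\Lambda=2^j$, and put $\eta_j=\psi_h'(2\Lambda)-\psi_h'(\Lambda)\ge0$. Comparing derivatives with chords and using (4.10) gives

$$
\eta_j\le\psi'(4\Lambda)-\psi'(\Lambda/2)+CL/\Lambda .
$$

Thus $\sum_j\eta_j<\infty$. Since $L$ is proportional to $j$, it follows that $\liminf L\eta_j=0$.

Fix a large $K$ and put $\gamma=K\sqrt L/h$. Choose $j$ large, so that $\gamma$ is in the range required by Theorem 4.1, and such that $64K^2L\eta_j\le1$. The interval $[\Lambda,2\Lambda]$ contains at least $\Lambda/(16\gamma)$ nonoverlapping intervals of length $8\gamma$. On one of them, with centre $\lambda_0$, the derivative $\psi_h'$ increases by at most $16\gamma\eta_j/\Lambda$.

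Now take $t_0=\psi_h'(\lambda_0)\in[0,T]$. For $|\lambda-\lambda_0|\le4\gamma$,

$$
\log\frac{N(\lambda)}{N(\lambda_0)}\le\frac{64\gamma^2\eta_j}\Lambda=64K^2L\eta_j\le1 .
$$

Apply Theorem 4.1 to each component, and use (4.11). This gives

$$
N(\lambda_0)\le\frac{e\,\ell\,C_2(M+2)}K\,N(\lambda_0).
$$

As $0<N(\lambda_0)<\infty$, this is impossible once $K>e\,\ell\,C_2(M+2)$. □

## 5 DISCUSSION

Theorem 4.2 was stated for the positive orthant and for a single solution. Other cones, and differences of solutions, reduce to that case.

**Theorem 5.1**

*(i) If $A_1=\dots=A_\ell$, Theorem 4.2 remains true for integrable boundary data with values in any fixed closed convex cone of $\mathbb R^\ell$ that contains no line.*

*(ii) Let $u,\tilde u$ be bounded transposition solutions of the system $\partial_tu_i+A_i(t)u_i=g_i(t,x,u)$. Assume $g$ is measurable, and is bounded and Lipschitz in $u$ on bounded sets, uniformly in $(t,x)$. If $u\ge\tilde u$ componentwise on $\Sigma$ and $u(T)=\tilde u(T)$, then $u\equiv\tilde u$.*

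*(iii) The same holds for solutions $u,\tilde u\in C^\infty(\overline{\mathcal Q})$ of a scalar equation $u_t=\mathcal F(t,x,u,\nabla u,\nabla^2u)$, where $\mathcal F$ is smooth and its derivative in the last variable is everywhere positive definite.*

PROOF: In (i), the dual cone has nonempty interior and so contains a basis. The corresponding coordinates of $u$ have nonnegative boundary data. In (ii) and (iii), apply Theorem 4.2 to $u-\tilde u$. In (iii), the matrix $a$ is the mean of the derivative of $\mathcal F$ along the segment joining the two solutions. □

Two examples show the limits of the result.

EXAMPLE (*i*): The heat equation is null controllable from any nonempty open part of the boundary, with zero data on the rest [10]. So the sign condition cannot be waived on any open piece of $\partial\Omega$. Multiplying such a solution by a fixed vector shows that Theorem 5.1(i) fails for every closed convex cone that contains a line.

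EXAMPLE (*ii*): There is no analogue for a nonnegative *interior* source. Let $\beta=(r^2-|x-x_0|^2)_+^3$ be supported in $\Omega$. Near the edge of its support $\Delta\beta\ge0$, so $\Delta\beta+\Lambda\beta\ge0$ for large $\Lambda$. Then $u=-(T-t)e^{-\Lambda t}\beta$ vanishes on $\Sigma$ and at $t=T$, while

$$
u_t-\Delta u=e^{-\Lambda t}\big(\beta+(T-t)(\Delta\beta+\Lambda\beta)\big)\ge0 .
$$

Thus interior heating can remove a cold spot exactly, although boundary heating cannot.

We return to the problem (1.1), whose solutions belong to $C([0,T];H^{-1}(\Omega))$.

**Theorem 5.2** *For the heat equation (1.1), the following hold.*

*(i) If $\omega_0\ne0$, then $\inf_{\varphi\in\mathcal C}\|u(T)\|_{H^{-1}}>0$ for every $T$.*

*(ii) Two controls in $\mathcal S$ that are ordered on $(\tau,T)\times\partial\Omega$ coincide there. In particular, all controls in $\mathcal S\cap\mathcal C$ switch off at the same time.*

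*(iii) Let $\omega_T$ be harmonic with smooth boundary values $g\ge0$, and let $\omega_0\ne\omega_T$. Then $\mathcal S\cap\mathcal C\ne\emptyset$ for some $T$ if and only if $g\not\equiv0$.*

*(iv) Consider the solutions of $-w_t=\Delta w$, $w|_\Sigma=0$, $w(T)\in H_0^1(\Omega)$ that satisfy $\partial_\nu w\ge0$ on $\Sigma$. Their values $w(0)$ are dense in $L^2(\Omega)$.*

PROOF: (i) Suppose $\varphi_n\ge0$ and $u_n(T)\to0$ in $H^{-1}$. For the positive ground state $e_1$, Hopf's lemma gives $\partial_\nu e_1\ge c>0$. So (2.1) bounds $\varphi_n$ in $L^1(\Sigma)$, and a subsequence converges weak* to a measure $\varphi\ge0$ on $\overline\Sigma$. Put

$$
u(t)=e^{t\Delta}\omega_0+\int_{\tau<t}\partial_{\nu(y)}G\,d\varphi .
$$

For $f\in C^\infty(\overline{\mathcal Q})$, the function $\iint_{t>\tau}f\,\partial_{\nu(y)}G\,dx\,dt$ is continuous on $\overline\Sigma$, by (3.1). Hence $\int u_nf\to\int uf$. Passing to the limit in the weak formulation shows that $u$ is a null solution with $F=0$.

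By Theorem 4.2, $u=0$ and $\varphi$ reduces to a measure $\phi\geq 0$ on $\{0\}\times\partial\Omega$. Then $\phi_k=-\langle\omega_0,e_k\rangle$ is square summable. Theorem 3.2 and (3.3) force $\phi=0$, and so $\omega_0=0$.

(ii) Apply Theorem 4.2 on $(\tau,T)$ to the difference of the two solutions. If one control in $\mathcal S\cap\mathcal C$ vanishes there, it lies below all the others, so they vanish too.

(iii) Necessity follows from (i). Sufficiency is known. By [16, Theorem 1.3], a steady state whose control is bounded below by a positive constant on the open control region is reached in large time by nonnegative controls on that region. Apply this on $\{g>\frac12\max g\}$, after subtracting the harmonic function that carries the remaining boundary values.

(iv) Let $\omega_0\ne0$. By (i) and the separation theorem, there is $w(T)\in H_0^1$ with

$$
\langle\omega_0,w(0)\rangle+\int_\Sigma\varphi\,\partial_\nu w=\langle u(T),w(T)\rangle\ge1\qquad(\varphi\in\mathcal C).
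$$

Hence $\partial_\nu w\ge0$ and $\langle\omega_0,w(0)\rangle>0$. So the convex cone of these values $w(0)$ has polar $\{0\}$, and is therefore dense. □

The analysis has two restrictions that we have not removed. Smoothness of $\partial\Omega$ enters both Theorem 3.1 and Theorem 3.2, and we do not know whether (1.3) holds in Lipschitz domains. Nor do we treat one-signed Neumann data, for which the analogue of Theorem 3.1 can lose a power of the frequency at glancing rays.
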